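\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{mathtools,amssymb,mathrsfs}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\textsf{\upshape E}}
\renewcommand{\P}{\textsf{\upshape P}}
\newcommand{\Q}{\textsf{\upshape Q}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Exp}{\mathscr{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gfrak}{\mathfrak{g}}
\newcommand{\Xopt}{\widehat X}
\newcommand{\xopt}{\widehat x}
\newcommand{\lopt}{\widehat\lambda}
\newcommand{\xinf}{\underline{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sint}{\mathbin{\boldsymbol{\cdot}}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\id}{id}
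\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Local utility and infinitely many assets with jumps]{On local utility and the fundamental theorem of asset pricing for infinitely many assets with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For infinitely many continuous assets, the existence of a local martingale deflator can be read off the drifts and covariances. This paper obtains a criterion of the same kind for assets that jump. On a finite horizon, an arbitrary family of locally bounded semimartingales admits a local martingale deflator if and only if its cumulative maximal local expected utility is finite for some real-valued local utility function that is differentiable, strictly concave, unbounded above, and of reasonable asymptotic elasticity. The locally optimal gains of the finite submarkets then converge in the \'Emery topology, and the marginal utility of the limit generates a deflator. For a fixed function of this type and assets with matching local moments, an explicit condition on the characteristics is equivalent both to the absence of unbounded profit with bounded expected disutility of loss and to the existence of a deflator with the conjugate local integrability. The same condition for the logarithm characterises no unbounded profit with bounded risk in every family of semimartingales.
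\end{abstract}

\maketitle

\section{Introduction}
We ask when a market with arbitrarily many assets, whose prices may jump, admits a local martingale deflator, i.e., a strictly positive local martingale whose product with each asset is again a local martingale. Bond markets and markets for default protection are typical examples. We seek an answer in terms of the semimartingale characteristics of the assets. It will be phrased through local expected utility, and the deflator will be built from the strategy that maximizes this criterion.

Two special cases are well understood. With finitely many locally bounded assets, a deflator exists exactly when there is no unbounded profit with bounded risk (NUPBR); see Takaoka and Schweizer~\cite{TS} and Kabanov, Kardaras, and Song~\cite{KKS}. Karatzas and Kardaras~\cite{KK} express NUPBR through the characteristics. With arbitrarily many continuous assets, Kardaras~\cite[Theorem~3.3]{K24} proves the equivalence of NUPBR, the existence of a deflator, and a structure condition that extends the finite mean--variance tradeoff of Schweizer~\cite{Schw}. Once there are both jumps and infinitely many assets, NUPBR only yields a supermartingale deflator~\cite{K13}. Citing an example of Cuchiero, Klein, and Teichmann~\cite[Section~6]{CKT}, the introduction of~\cite{K24} concludes that no analogue of the three-way equivalence should be expected. We show that an analogue does hold after two adjustments. The bound on losses must become a bound on their expected disutility, and the mean--variance tradeoff must become cumulative local expected utility.

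Local expected utility goes back to Kallsen~\cite{Ka99,Ka02}. It is the drift rate of the $g$-variation of the gains from trading, for a concave function $g$. Extending a result of \v{C}ern\'y, Ruf, and Schweizer~\cite{CRS}, \v{C}ern\'y and Ruf~\cite[Theorem~4.5]{CR} show for finitely many instantaneously arbitrage-free assets that the pointwise maximizer of this drift rate is integrable whenever the cumulative maximal drift is finite, provided $g''(0)<0$ and $g$ has reasonable asymptotic elasticity in the sense of~\cite{KS,Sch}. The constants in their estimate do not depend on the number of assets. This observation is our starting point. It suggests studying
\[
G^g_T=\text{the essential supremum of cumulative local expected utility over all finite portfolios}
\]
as a property of the market. We call $g$ \emph{regular} if it is differentiable, strictly concave, unbounded above, and has reasonable asymptotic elasticity.

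The simplest form of our result is Corollary~\ref{C:main}. A family of locally bounded semimartingales, of any cardinality, admits a deflator if and only if $G^g_T<\infty$ for some real-valued regular $g$. Theorem~\ref{T:main} is the sharper statement for a fixed real-valued regular $g$ and assets with the corresponding local moments. It shows that the structure condition
\begin{equation}\label{SC}
\lim_{K\uparrow\infty}\frac{G^{g\wedge K}_T}{K}=0
\end{equation}
is equivalent to the absence of unbounded profit when the maximal loss has bounded expected disutility, and also to the existence of a deflator that lies locally in the conjugate Orlicz space. By Theorem~\ref{T:NUPBR}, condition~\eqref{SC} for $g=\log(1+\id)$ is equivalent to NUPBR, with no assumption on the semimartingales. The gap between supermartingale and local martingale deflators thus corresponds to whether $g$ may take the value $-\infty$.

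These results rest on an integrability theorem for infinitely many assets, Theorem~\ref{T:int}. Here there is no pointwise maximizer to begin with, so the bound of~\cite{CR} has to be strengthened to convergence. If $g$ is regular, $G^g_T<\infty$, and either $\dom g$ is bounded below or the moment condition holds, then every maximizing sequence of finite portfolios converges in the \'Emery topology. For finitely many assets, \cite{CR} admits more functions $g$ and needs no moment condition. Example~\ref{E:2} shows that bounded $g$ cannot be admitted in general.

The paper draws on several earlier ideas. Arbitrage in large markets is studied, e.g., in~\cite{KabKr,Kl00,Rok,CKT}, and utility maximization over \'Emery limits of finite portfolios in~\cite{DGP,K13}. The use of utility functions on the whole real line to detect martingale measures is due to Bellini and Frittelli~\cite{BF}, Frittelli~\cite{Fr}, and, for large markets, Klein~\cite{Kl06}; their criteria concern terminal wealth. For finitely many assets, Kallsen~\cite{Ka02} prices by marginal local utility, Choulli, Stricker, and Li~\cite{CSL} study the dual Hellinger problem, and \cite{CDM,CS} relate NUPBR to localized utility maximization and to the local integrability of deflators. We are not aware of an earlier criterion on the characteristics that is necessary and sufficient for a local martingale deflator when infinitely many assets jump.

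The material is arranged as follows. Section~\ref{S:2} introduces the notation and the process $G^g$. Section~\ref{S:3} constructs the local optimizer and its deflator. Section~\ref{S:4} contains the fundamental theorem. Section~\ref{S:5} applies it to hedging and to martingale measures, and Section~\ref{S:6} gives counterexamples. Appendix~\ref{A:A} proves some elementary estimates and Appendix~\ref{A:B} turns linear functionals into deflators.

\section{Setup}\label{S:2}
We fix $T<\infty$ and a filtered probability space satisfying the usual conditions, with $\F_0$ trivial and $\F=\F_T$. Localizing sequences satisfy $\P[\tau_n=T]\uparrow1$. We write $V^*=\sup_{s\leq\cdot}\abs{V_s}$ and $[X]=[X,X]$, and $U\preceq V$ means that $V-U$ is non-decreasing. A sum without an index is the running sum over time. A semimartingale $V$ is special if and only if $(\Delta V)^*$ is locally integrable, and then $B^V$ denotes its predictable compensator. Finite predictable non-decreasing processes are locally bounded. For these facts see~\cite[Chapter~I]{JS}.

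The \'Emery topology~\cite{Em79} is complete and can be verified locally. Convergence in it follows from convergence of martingales in $\mathcal H^1$, and from convergence in probability in total variation. It implies that $(X^n-X)^*_T$ and $[X^n-X]_T$ tend to zero in probability.

\subsection{Local utility functions}
\begin{definition}
A \emph{local utility function} is a deterministic, concave, non-decreasing, upper semi-continuous $g:\R\to[-\infty,\infty)$ with $g(x)=x-x^2/2+o(x^2)$ at zero. Let $\xinf=\inf\dom g$. We call $g$ \emph{regular} if it is strictly concave on $\dom g$, differentiable on $(\xinf,\infty)$, unbounded above, and satisfies
\begin{equation}\label{RAE}
\limsup_{x\uparrow\infty}\frac{xg'(x)}{g(x)}<1\qquad\text{and, if $\xinf=-\infty$,}\qquad\liminf_{x\downarrow-\infty}\frac{xg'(x)}{g(x)}>1.
\end{equation}
\end{definition}
The expansion at zero is a normalization. If $g''(0)<0$, it can be achieved by rescaling the argument and the value of $g$. With $g$ we associate the loss function $\ell$ and the conjugates $h$ and $h_+$, given for $x\geq0$ and $y>0$ by
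\[
\ell(x)=-g(-x),\qquad h(y)=\sup_{z\in\R}\,(g(z)-zy),\qquad h_+(y)=h(y\vee1)=\sup_{z\geq0}\,(zy-\ell(z)),
\]
and $h_+(0)=0$. Since $g\leq\id$, one has $\ell\geq\id$ and $\abs{g}\leq\ell(\abs{\id})$. We also let
\[
\phi=\id^2\wedge\abs{\id},\qquad\Phi=\phi(g),\qquad d_\varepsilon(x,y)=g((1-\varepsilon)x+\varepsilon y)-(1-\varepsilon)g(x)-\varepsilon g(y)\geq0
\]
for $x,y\in\dom g$ and $\varepsilon\in(0,1)$, and we write $d=d_{1/2}$.

\begin{example}\label{E:p}
The function $\log(1+\id)$ is regular with $\xinf=-1$. For $p>1$, one obtains a real-valued regular function by taking $g=\log(1+\id)$ on $[0,\infty)$ and
\[
\ell(x)=\frac{p-1}{p}\left(\Bigl(1+\frac{x}{p-1}\Bigr)^p-1\right).
\]
\end{example}

The next lemma is proved in Appendix~\ref{A:A}.
\begin{lemma}\label{L:elem}
If $g$ is regular, there is a constant $C$ such that the following statements hold.
\begin{enumerate}[(1)]
\item\label{el.1} The function $h$ is finite and convex on $(0,\infty)$, with $h(0+)=\infty$, $h(1+u)=O(u^2)$ at zero, and $\phi(y-1)\leq Ch(y)$ for all $y>0$.
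\item\label{el.2} If $g$ is real-valued and $a\geq1$, then $h_+(a\id)/(1+h_+)$ is bounded.
\item\label{el.3} If $x,2y\in\dom g$, then $\Phi(x)\leq Cd(x,y)+Cd(2y,0)$. In particular, $\Phi(x)\leq Cd(x,0)$.
\item\label{el.4} If $-\infty<\xinf<y_0<0$, there is $C'$, depending on $y_0$, such that $\Phi(x)\leq Cd(x,y)+C'\Phi(y)$ for all $x\in\dom g$ and $y\geq y_0$.
\end{enumerate}
\end{lemma}
We call a process $V$ \emph{locally $h_+$-integrable} if $h_+(V^*)$ is locally integrable. For real-valued regular $g$, part~\ref{el.2} shows that this property survives multiplication by a locally bounded process. In particular, if $\Delta N>-1$, then $\Exp(N)$ has it if and only if $1+\Delta N$ does.

\subsection{Gains and deflators}
The market is a family $R=(R^i)_{i\in I}$ of real semimartingales starting at zero, where $I$ is any non-empty set. For finite $J\subset I$ let $R^J=(R^i)_{i\in J}$. The gains of finite portfolios form the linear space
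\[
\X=\{\lambda\sint R^J:\ J\subset I\text{ finite},\ \lambda\in L(R^J)\},
\]
and $\X_b$ is the subspace generated by bounded $\lambda$. \emph{NUPBR} means that $\{X_T:X\in\X,\ X\geq-1\}$ is bounded in probability.

\begin{definition}
Let $Z$ be a strictly positive c\`adl\`ag process with $Z_0=1$. It is a \emph{deflator} if $Z$ and all $ZR^i$ are local martingales. It is a \emph{supermartingale deflator} if $Z(1+X)$ is a supermartingale for all $X\in\X$ with $X\geq-1$.
\end{definition}
By integration by parts, the deflators are the processes $\Exp(N)$ such that $\Delta N>-1$ and $N$ and all $R^i+[R^i,N]$ are local martingales.

\begin{definition}
For real-valued $g$, we say that $R$ has \emph{local $g$-moments} if $\ell(a(\Delta R^i)^*)$ is locally integrable for all $i\in I$ and $a>0$.
\end{definition}
If each $R^i$ is locally bounded, then $R$ has local $g$-moments for every real-valued $g$. No uniformity in $i$ is required anywhere in the paper.

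\subsection{Variations}
For a semimartingale $X$ with $X_0=0$ and $\Delta X\in\dom g$, the $g$-variation is
\[
g\circ X=X-\frac12[X]^c-\sum\bigl(\Delta X-g(\Delta X)\bigr);
\]
see~\cite[Section~2]{CR}. Let $\X^g$ consist of all $X\in\X$ such that $\Delta X\in\dom g$ and $g\circ X$ is special. This set is convex, because $\abs g$ attains its maximum over an interval at an endpoint. If $R$ has local $g$-moments, then $\X_b\subset\X^g$. For $X,Y$ with jumps in $\dom g$, the process
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma^\varepsilon(X,Y)&=g\circ((1-\varepsilon)X+\varepsilon Y)-(1-\varepsilon)\,g\circ X-\varepsilon\,g\circ Y\\
&=\frac{\varepsilon(1-\varepsilon)}{2}[X-Y]^c+\sum d_\varepsilon(\Delta X,\Delta Y)
\end{split}
\end{equation}
is non-decreasing.

\subsection{Cumulative local expected utility}
For finite $J$, let $(b^J,c^J,F^J)$ be the differential characteristics of $R^J$ relative to a predictable non-decreasing process $A^J$ and a truncation function $\tr$. As in~\cite{CR}, the local expected utility is
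\[
\gfrak^J(\lambda)=\lambda b^J-\frac12\lambda c^J\lambda^\top+\int\bigl(g(\lambda x)-\lambda\tr(x)\bigr)F^J(\dd x),\qquad\lambda\in\R^J,
\]
which is set to $-\infty$ whenever the negative part of the integral diverges. If $X=\lambda\sint R^J\in\X^g$, then $B^{g\circ X}=\gfrak^J(\lambda)\sint A^J$. The supremum of $\gfrak^J$ over $\lambda$ is non-negative and has a predictable version; see the proof of~\cite[Lemma~A.1]{CR}. We define
\[
G^{g,J}_T=\Bigl(\sup_{\lambda}\gfrak^J(\lambda)\Bigr)\sint A^J_T,\qquad G^g_T=\esssup_{J\subset I\text{ finite}}G^{g,J}_T\in[0,\infty].
\]
Thus $G^g_T$ is computed from the characteristics by finite-dimensional concave maximization. For $K\in\N$, we write $\gfrak^J_K$ and $G^{g\wedge K}_T$ for the objects generated by the local utility function $g\wedge K$. If $\gfrak^J_1(\lambda)=-\infty$, then $\gfrak^J(\lambda)=-\infty$. Otherwise,
\begin{equation}\label{eq:split}
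\gfrak^J(\lambda)=\gfrak^J_1(\lambda)+\int(g(\lambda x)-1)^+F^J(\dd x).
\end{equation}

\begin{lemma}\label{L:G}
Suppose $g$ is bounded above or $G^g_T<\infty$. Then there are $Y^n\in\X_b\cap\X^g$ with
\[
0\preceq B^{g\circ Y^1}\preceq B^{g\circ Y^2}\preceq\cdots\qquad\text{and}\qquad B^{g\circ Y^n}_T\uparrow G^g_T.
\]
If $G^g_T<\infty$, then $G^g=\lim_nB^{g\circ Y^n}$ is predictable, c\`adl\`ag, and non-decreasing, and $B^{g\circ X}\preceq G^g$ for all $X\in\X^g$.
\end{lemma}
\begin{proof}
Clearly $B^{g\circ X}_T\leq G^g_T$ for $X\in\X^g$. Either assumption gives $\gfrak^J<\infty$, $(\P\times A^J)$-almost everywhere. Fix $J$ and $k\in\N$. Aumann's selection theorem, used as in~\cite[Lemma~A.1]{CR}, yields a predictable $\lambda$ with
\[
\gfrak^J(\lambda)\geq(1-1/k)\bigl(k\wedge\sup\gfrak^J\bigr).
\]
Replace $\lambda$ by zero where $\abs\lambda$ or $\int\abs{g(\lambda x)}\ind{\abs{g(\lambda x)}>1}F^J(\dd x)$ exceeds $n$. The resulting gains lie in $\X_b\cap\X^g$. Letting $n$ and then $k$ tend to infinity shows that $G^g_T$ is the essential supremum of $B^{g\circ X}_T$ over $\X_b\cap\X^g$.

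For $X,Y\in\X^g$, let $H$ be a predictable Hahn set for $B^{g\circ X}-B^{g\circ Y}$; see~\cite[I.3.13]{JS}. The pasted process $\ind H\sint X+\ind{H^c}\sint Y$ lies in $\X^g$, and the compensator of its $g$-variation equals $B^{g\circ Y}$ plus the positive variation of $B^{g\circ X}-B^{g\circ Y}$. Successive pasting, starting from zero, gives the sequence $(Y^n)$. If $G^g_T<\infty$, the compensators converge uniformly. Pasting $X$ with $Y^n$ then bounds the positive variation of $B^{g\circ X}-G^g$ by $G^g_T-B^{g\circ Y^n}_T$, which tends to zero.
\end{proof}

\section{Integrability of the local optimizer}\label{S:3}
Throughout this section, we assume the following.
\begin{equation}\label{H}
\text{$g$ is regular, $G^g_T<\infty$, and either $\xinf>-\infty$ or $R$ has local $g$-moments.}
\end{equation}
For $X\in\X^g$, the \emph{deficit} $D(X)=G^g-B^{g\circ X}$ is non-decreasing by Lemma~\ref{L:G}. The same lemma, applied to a convex combination, gives
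\begin{equation}\label{eq:key}
B^{\Gamma^\varepsilon(X,Y)}\preceq(1-\varepsilon)D(X)+\varepsilon D(Y),\qquad X,Y\in\X^g.
\end{equation}
We first state the results and give the two longer proofs afterwards.

\begin{theorem}\label{T:int}
Assume~\eqref{H}. There is a semimartingale $\Xopt$ such that every sequence $(X^n)$ in $\X^g$ with $D(X^n)_T\to0$ in probability converges to $\Xopt$ in the \'Emery topology. Moreover, $\Delta\Xopt\in\dom g$, and $g\circ\Xopt$ is special with compensator $G^g$.
\end{theorem}

\begin{corollary}\label{C:net}
Assume~\eqref{H}. For each finite $J$, some $\lopt^J\in L(R^J)$ maximizes $\gfrak^J$. As $J$ increases through the finite subsets of $I$, the gains $\lopt^J\sint R^J$ converge to $\Xopt$ in the \'Emery topology.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{T:int} to $R^J$. The stochastic integrals with respect to $R^J$ are closed in the \'Emery topology by M\'emin~\cite{Mem}. Hence the limit has the form $\lopt^J\sint R^J$, and $\gfrak^J(\lopt^J)\sint A^J_T=G^{g,J}_T$ shows that $\lopt^J$ is a maximizer. The increasing net $G^{g,J}_T$ tends to $G^g_T$ in probability. Since both modes of convergence are metrizable, Theorem~\ref{T:int} for $R$ concludes.
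\end{proof}

The marginal utility of $\Xopt$ prices the whole market. Let $W=g'(\Delta\Xopt)$, with the right derivative at $\xinf$, and let $w$ be the predictable projection of $W$.

\begin{proposition}\label{P:FOC}
Assume~\eqref{H}. Then $W$ and $w$ take values in $(0,\infty)$, and there is a local martingale $N$ with $N_0=0$, continuous martingale part $N^c=-\Xopt^c$, and $1+\Delta N=W/w$.
\begin{enumerate}[(1)]
\item\label{F.1} If $g$ is real-valued, then $\Exp(N)$ is a locally $h_+$-integrable deflator, $\Exp(N)\Xopt$ is a local martingale, and $G^g$ is the compensator of $\frac12[\Xopt]^c+\sum h(W)$.
\item\label{F.2} If $\xinf>-\infty$, then $\Exp(N)/\Exp(\kappa)$ is a supermartingale deflator for some predictable non-decreasing process $\kappa$.
\end{enumerate}
\end{proposition}

In the next proof, strict concavity yields convergence in measure and \eqref{RAE} yields uniform integrability. This division of labour is familiar from~\cite{KS,Sch}. Here it is applied to the jumps of the gains.

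\begin{proof}[Proof of Theorem~\ref{T:int}]
Sequences as in the statement exist by Lemma~\ref{L:G}. Two such sequences can be interlaced, so it suffices to show that each converges to a limit with the stated properties.

\emph{Step 1: reduction.} After stopping, we may assume that $G^g_T$ is bounded. The process $\ind{\{D(X^n)\leq1\}}\sint X^n$ agrees with $X^n$ on an event whose probability tends to one, and its terminal deficit is at most $D(X^n)_T\wedge1+G^g_T\ind{\{D(X^n)_T>1\}}$. With $e(X)=\E[D(X)_T]$, we may therefore assume $e(X^n)\to0$.

Let $m(f)=\E[\sum_{t\leq T}f_t]$. This is a $\sigma$-finite measure on the thin set where some $X^n$ or some $Y^n$ from Lemma~\ref{L:G} jumps, and all integrands used in Steps~2--4 vanish outside that set. From \eqref{eq:Gamma} and \eqref{eq:key},
\begin{equation}\label{eq:par}
\frac18\E\bigl[[X-Y]^c_T\bigr]+m\bigl(d(\Delta X,\Delta Y)\bigr)\leq\frac{e(X)+e(Y)}{2},\qquad X,Y\in\X^g.
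\end{equation}
Write $x_n=\Delta X^n$. Taking $Y=0$ and using Lemma~\ref{L:elem}\ref{el.3}, we see that $\E[[X^n]^c_T]$ and $m(\Phi(x_n))$ are bounded in $n$.

\emph{Step 2: the jumps converge in measure.} Fix $a\geq1$ and $\delta>0$. The set $\{\abs g\leq a\}$ is compact because $g$ is unbounded above. Strict concavity therefore gives $c>0$ such that $d(x,y)\geq c$ whenever $x,y$ lie in this set and $\abs{x-y}\geq\delta$. Hence
\[
m(\abs{x_n-x_k}\geq\delta)\leq\frac{e(X^n)+e(X^k)}{2c}+\frac{m(\Phi(x_n))+m(\Phi(x_k))}{a}.
\]
Let $n,k$ and then $a$ tend to infinity. It follows that $x_n$ converges in $m$-measure to some $\xopt$. By Fatou's lemma, $\xopt\in\dom g$ almost everywhere and $m(\Phi(\xopt))<\infty$.

\emph{Step 3: no utility escapes.} We claim that for each $\delta>0$ there is an $m$-integrable $\eta\geq0$ with
\begin{equation}\label{eq:UI}
\limsup_{n\uparrow\infty}m\bigl((\Phi(x_n)-\eta)^+\bigr)\leq C\delta.
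\end{equation}
Choose $k$ with $e(Y^k)<\delta$. If $g$ is real-valued, then $2Y^k\in\X_b\subset\X^g$, so $\sum d(2\Delta Y^k,0)$ is locally integrable by~\eqref{eq:Gamma}. Stopping $Y^k$ late enough gives $Y\in\X^g$ such that $e(Y)<\delta$ and $\eta=Cd(2\Delta Y,0)$ is $m$-integrable. If $\xinf>-\infty$, let $Y=\theta Y^k$ with $\theta\in(0,1)$. Since $B^{g\circ Y}\succeq\theta B^{g\circ Y^k}$, we have $e(Y)<\delta$ for $\theta$ close to one. Take $\eta=C'\Phi(\Delta Y)$, with $C'$ from Lemma~\ref{L:elem}\ref{el.4} for $y_0=\theta\xinf$. This is $m$-integrable by~\eqref{eq:par}. In both cases, Lemma~\ref{L:elem} gives $\Phi(x_n)-\eta\leq Cd(x_n,\Delta Y)$, and \eqref{eq:par} yields~\eqref{eq:UI}.

Let $r=\id-g\geq0$ and consider
\[
f_n=\phi\bigl(g(x_n)-g(\xopt)\bigr)+\abs{r(x_n)-r(\xopt)}\wedge1.
\]
We have $\phi(u+v)\leq4\phi(u)+4\phi(v)$, and $(r\wedge1)/\Phi$ is bounded. Thus $f_n\leq a(\Phi(x_n)+\Phi(\xopt))$ for a constant $a$, and so
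\[
f_n\leq f_n\wedge a\bigl(\eta+\Phi(\xopt)\bigr)+a(\Phi(x_n)-\eta)^+.
\]
Every subsequence of $(f_n)$ has a further subsequence tending to zero $m$-almost everywhere. Dominated convergence and~\eqref{eq:UI} give $m(f_n)\to0$. Consequently,
\begin{equation}\label{eq:jumps}
\E\Bigl[\Bigl(\sum_{t\leq T}\bigl(g(x_n)-g(\xopt)\bigr)_t^2\Bigr)^{1/2}\Bigr]\to0,\qquad\E\Bigl[1\wedge\sum_{t\leq T}\abs{r(x_n)-r(\xopt)}_t\Bigr]\to0,
\end{equation}
because the two expectations are at most $m(f_n)^{1/2}+m(f_n)$ and $m(f_n)$, respectively.

\emph{Step 4: the gains converge.} With the local martingales $M^n=g\circ X^n-B^{g\circ X^n}$, we have
\begin{equation}\label{eq:dec}
X^n=M^n+G^g-D(X^n)+\frac12[X^n]^c+\sum r(x_n)
\end{equation}
and
\[
[M^n-M^k]^{1/2}\leq\bigl([X^n-X^k]^c\bigr)^{1/2}+\Bigl(\sum\bigl(g(x_n)-g(x_k)\bigr)^2\Bigr)^{1/2}+D(X^n)+D(X^k).
\]
By \eqref{eq:par} and \eqref{eq:jumps}, $M^n-M^k\to0$ in $\mathcal H^1$, so $M^n$ converges to a local martingale $M$. The total variation of $[X^n]^c-[X^k]^c$ is at most $([X^n-X^k]^c_T[X^n+X^k]^c_T)^{1/2}$, which tends to zero in $L^1$. The last term of \eqref{eq:dec} converges in total variation by~\eqref{eq:jumps}. Hence $X^n$ has an \'Emery limit $\Xopt$. It satisfies $\Delta\Xopt=\xopt$ and $[X^n]^c\to[\Xopt]^c$. Passing to the limit in~\eqref{eq:dec} gives $g\circ\Xopt=M+G^g$.
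\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:FOC}]
\emph{Step 1: the first-order condition.} For $X\in\X^g$, define the $[0,\infty]$-valued non-decreasing process
\[
\Gamma(X)=\frac12[X-\Xopt]^c+\sum\bigl(g(\Delta\Xopt)+W(\Delta X-\Delta\Xopt)-g(\Delta X)\bigr),
\]
with $\infty\times0=0$. We claim that it is locally integrable and
\begin{equation}\label{eq:Breg}
B^{\Gamma(X)}\preceq D(X).
\end{equation}
To see this, we may assume that $G^g_T$ is bounded. For a predictable set $H$, \eqref{eq:key} gives
\[
\E[\ind H\sint\Gamma^\varepsilon(Y^n,X)_T]\leq\E[D(Y^n)_T]+\varepsilon\E[\ind H\sint D(X)_T].
\]
Let $n\uparrow\infty$ along a subsequence for which $(Y^n-\Xopt)^*_T$ and $[Y^n-\Xopt]_T$ tend to zero almost surely. Then divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Two applications of Fatou's lemma yield $\E[\ind H\sint\Gamma(X)_T]\leq\E[\ind H\sint D(X)_T]$, which proves the claim.

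\emph{Step 2: construction of $N$.} We have $W>0$ because $g$ is strictly increasing, and $W<\infty$ because $\Gamma(0)$ is finite. Moreover,
\[
\Gamma(0)=\frac12[\Xopt]^c+\sum h(W),\qquad B^{\Gamma(0)}\preceq G^g.
\]
The predictable projection of $h(W)$ is therefore at most $\Delta G^g$. As $W\leq2+Ch(W)$ by Lemma~\ref{L:elem}\ref{el.1}, we get $0<w<\infty$, and Jensen's inequality gives
\begin{equation}\label{eq:w}
h(w)\leq\Delta G^g.
\end{equation}
By the same lemma, $w$ and $1/w$ are locally bounded, and the compensators of $\sum\phi(W-1)$ and $\sum\phi(w-1)$ are dominated by $CG^g$. Hence
\begin{equation}\label{eq:Nbound}
[\Xopt]^c\preceq2G^g,\qquad B^{\sum\phi(W-w)}\preceq8CG^g.
\end{equation}
In particular, $(\sum(W-w)^2)^{1/2}$ is locally integrable. By~\cite[I.4.56]{JS}, there is a purely discontinuous local martingale $N'$ with $\Delta N'=W-w$. Then $N=w^{-1}\sint N'-\Xopt^c$ is as required.

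For a semimartingale $X$ with $X_0=0$, put
\[
\LL X=X-[\Xopt,X]^c+\sum(W-1)\Delta X.
\]
The sum converges absolutely by the Cauchy--Schwarz inequality, and so does $\sum(w-1)\Delta X$. The latter equals $(w-1)\sint X$, as one sees by restricting to $\{\abs{w-1}>\delta\}$ and letting $\delta\downarrow0$. It follows that
\begin{equation}\label{eq:L1}
\LL X=w\sint(X+[X,N]).
\end{equation}
For $X\in\X^g$, expanding the definitions gives
\begin{equation}\label{eq:L2}
\LL X-\LL\Xopt=g\circ X-g\circ\Xopt+\Gamma(X).
\end{equation}
The right-hand side has compensator $B^{\Gamma(X)}-D(X)$. Taking $X=0$ shows that $\LL\Xopt$ is special with the non-decreasing compensator $\kappa_0=G^g-B^{\Gamma(0)}$. By~\eqref{eq:Breg},
\begin{equation}\label{eq:L3}
\kappa_0-D(X)\preceq B^{\LL X}\preceq\kappa_0,\qquad X\in\X^g.
\end{equation}

\emph{Step 3: proof of~\ref{F.1}.} Every real multiple of $X\in\X_b$ lies in $\X^g$, so the upper bound in \eqref{eq:L3} forces $B^{\LL X}=0$. By~\eqref{eq:L1}, $\Exp(N)$ is a deflator. It is locally $h_+$-integrable because $W$ is and $1/w$ is locally bounded. The lower bound in~\eqref{eq:L3} for $X=Y^n$ gives $\kappa_0=0$, which yields the two remaining assertions.

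\emph{Step 4: proof of~\ref{F.2}.} Let $a=\abs{\xinf}/2$ and $\kappa=(aw)^{-1}\sint\kappa_0$. Consider $X\in\X$ with $\Delta X>-1$. The process $(g\wedge1)\circ(aX)$ has bounded jumps and is thus special. By~\eqref{eq:split} and $G^g_T<\infty$, the process $\sum(g(a\Delta X)-1)^+$ is locally integrable. Hence $aX\in\X^g$, and $X+[X,N]-\kappa$ is a local supermartingale by \eqref{eq:L1} and \eqref{eq:L3}. Yor's formula gives
\begin{equation}\label{eq:Yor}
\frac{\Exp(X)\Exp(N)}{\Exp(\kappa)}=\Exp\Bigl(\frac{1}{1+\Delta\kappa}\sint\bigl(N+X+[X,N]-\kappa\bigr)\Bigr),
\end{equation}
which is therefore a supermartingale. If $X'\in\X$, $X'\geq-1$, and $\theta\in(0,1)$, then $1+\theta X'$ is of the form $\Exp(X)$ with $X$ as above. Letting $\theta\uparrow1$ concludes.
\end{proof}

\section{The fundamental theorem}\label{S:4}
We now come to the main result. The proofs of the two theorems below are at the end of the section.

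\begin{theorem}\label{T:main}
Let $g$ be real-valued and regular, and suppose $R$ has local $g$-moments. The following are equivalent.
\begin{enumerate}[(i)]
\item\label{M.i} The set $\bigl\{X_T:X\in\X,\ \E[\ell(\sup_{t\leq T}X_t^-)]\leq1\bigr\}$ is bounded in probability.
\item\label{M.ii} There is a locally $h_+$-integrable deflator.
\item\label{M.iii} $G^{g\wedge K}_T/K\to0$ almost surely as $K\uparrow\infty$.
\item\label{M.iv} $G^{\widetilde g}_T<\infty$ for some regular $\widetilde g$ that agrees with $g$ on $(-\infty,0]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:main}
Suppose each $R^i$ is locally bounded. The following are equivalent.
\begin{enumerate}[(i)]
\item Condition~\ref{M.i} of Theorem~\ref{T:main} holds for some real-valued regular $g$.
\item There is a deflator.
\item $G^g_T<\infty$ for some real-valued regular $g$.
\end{enumerate}
\end{corollary}
\begin{proof}
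By Theorem~\ref{T:main}, it suffices to show that every deflator $Z$ is locally $h_+$-integrable for some real-valued regular $g$. This is a de la Vall\'ee Poussin argument. Take a localizing sequence for which $\zeta_n=Z^*_{\tau_n}$ is integrable. Choose $a_j\geq2^j$ such that $\E[\zeta_n((\zeta_n/a_j)\wedge1)]\leq2^{-j}$ for $n\leq j$, and let
\[
\psi(y)=\Bigl(\sum_{j\in\N}\frac1{a_j}\Bigr)^{-1}\sum_{j\in\N}\Bigl(\frac{y-1}{a_j}\wedge1\Bigr),\qquad y\geq1.
\]
This function is concave, strictly increasing, and unbounded. It equals $y-1$ near $1$, and $\E[\zeta_n\psi(\zeta_n)]<\infty$ for all $n$. Define $g$ by $\ell(x)=\int_0^x\psi^{-1}(z)\,\dd z$ and $g(x)=\log(1+x)$ for $x\geq0$. Since $\ell'$ is convex, $\ell(x)\leq x(1+\ell'(x))/2$. This gives~\eqref{RAE}, so $g$ is regular. Finally, $h_+(y)=\int_1^y\psi(z)\,\dd z\leq y\psi(y)$ for $y\geq1$.
\end{proof}

For the logarithm, the same structure condition describes NUPBR. The equivalence of \ref{N.i} and \ref{N.ii} below is due to Kardaras~\cite{K13}.

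\begin{theorem}\label{T:NUPBR}
Let $g=\log(1+\id)$ and let $R$ be any family of semimartingales. The following are equivalent.
\begin{enumerate}[(i)]
\item\label{N.i} NUPBR holds.
\item\label{N.ii} There is a supermartingale deflator.
\item\label{N.iii} $G^{g\wedge K}_T/K\to0$ almost surely as $K\uparrow\infty$.
\item\label{N.iv} $G^{\widetilde g}_T<\infty$ for some regular $\widetilde g$ that agrees with $g$ on $(-\infty,0]$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $R$ is continuous, then $2G^{g,J}_T$ is the mean--variance tradeoff of $R^J$ for every $g$. Both theorems then reduce to the equivalence in~\cite[Theorem~3.3]{K24} on $[0,T]$.

For the function of Example~\ref{E:p}, Theorem~\ref{T:main} applies to locally $p$-integrable assets. It says that gains whose maximal losses are bounded in $L^p$ are bounded in probability if and only if some deflator is locally $p/(p-1)$-integrable. For $p=2$, \eqref{SC} is thus necessary and sufficient for a strictly positive, locally square-integrable deflator. With jumps, the classical structure condition~\cite{Schw} is only necessary, even for one asset.
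\end{remark}

Two lemmas are shared by the proofs of the theorems.

\begin{lemma}\label{L:Fenchel}
Let $g$ be regular and let $N$ be a local martingale such that $y=1+\Delta N$ is strictly positive and locally $h_+$-integrable. Suppose there is a predictable non-decreasing $\kappa$ such that $X+[X,N]-\kappa$ is a local supermartingale for all $X\in\X_b$ with $\Delta X\in\dom g$. Then $G^{g\wedge K}_T/K\to0$ almost surely.
\end{lemma}
\begin{proof}
The conjugate $h_K$ of $g\wedge K$ satisfies $0\leq h_K\leq h$, and $h_K\leq K$ on $(0,1]$. Let $U^K=\frac12[N]^c+\sum h_K(y)$. Then $U^K\preceq U+KV^K$, where
\[
U=\frac12[N]^c+\sum h(y)\ind{y\geq1/2},\qquad V^K=\sum\Bigl(\frac{h(y)}{K}\wedge1\Bigr)\ind{y<1/2}.
\]
By Lemma~\ref{L:elem}\ref{el.1}, $U$ is finite. Its jumps are at most $h(1/2)+h_+(y)$, so it is locally integrable. The processes $V^K$ decrease to zero in the order $\preceq$ and are dominated by a counting process. Hence $B^{V^K}_T\downarrow0$ almost surely.

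For $X\in\X_b\cap\X^{g\wedge K}$, the process
\[
X+[X,N]+U^K-(g\wedge K)\circ X=\frac12[X+N]^c+\sum\bigl(y\Delta X+h_K(y)-g(\Delta X)\wedge K\bigr)
\]
is non-decreasing. Taking compensators and using Lemma~\ref{L:G}, we obtain
\[
G^{g\wedge K}_T\leq\kappa_T-\kappa_0+B^U_T+KB^{V^K}_T.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:sum}
Let $g$ be regular with $G^{g\wedge K}_T/K\to0$ almost surely. Then $G^{\widetilde g}_T<\infty$ for some regular $\widetilde g$ that agrees with $g$ on $\{g\leq1\}$.
\end{lemma}
\begin{proof}
Each $G^{g\wedge K}_T$ is finite, by monotonicity in $K$. The Borel--Cantelli lemma gives integers $K_j\geq2^j$ with $\sum_jG^{g\wedge K_j}_T/K_j<\infty$ almost surely. Let $s=\sum_j1/K_j$ and
\[
\psi_0(u)=\sum_{j\in\N}\frac{u\wedge K_j}{sK_j},\qquad\psi(u)=\frac12\int_{-1}^1\psi_0(u+v)\,\dd v\leq\psi_0(u).
\]
The function $\psi$ is concave, differentiable, strictly increasing, and unbounded, and it equals $\id$ on $(-\infty,1]$. As $u\psi'(u)\leq\psi(u)$ for $u>0$, the function $\widetilde g=\psi(g)$ inherits~\eqref{RAE} and is regular. By~\eqref{eq:split} and monotone convergence, its local expected utility is at most $\sum_j\gfrak^J_{K_j}/(sK_j)$. Hence $G^{\widetilde g}_T\leq\sum_jG^{g\wedge K_j}_T/(sK_j)<\infty$.
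\end{proof}

Condition~\ref{M.i} of Theorem~\ref{T:main} calls for some further notation. For real-valued $g$, let
\[
\norm\zeta=\inf\{a>0:\E[\ell(\abs\zeta/a)]\leq1\},\qquad\rho(V)=\Bigl\lVert\sup_{t\leq T}V^-_t\Bigr\rVert.
\]
Let $\V$ be the space of measurable c\`adl\`ag processes $V$, not necessarily adapted, with $\E[\ell(aV^*_T)]<\infty$ for all $a>0$. The functional $\rho$ is finite and sublinear on $\V$. For a random variable $f$, let $V^f$ be the process that vanishes on $[0,T)$ and equals $f$ at $T$. The next lemma is proved in Appendix~\ref{A:B}.

\begin{lemma}\label{L:HB}
Under the assumptions of Theorem~\ref{T:main}, let $\xi>0$ be a bounded random variable and $\Lambda$ a linear functional on $\V$ such that
\begin{equation}\label{eq:pair}
-\Lambda\leq\rho\qquad\text{and}\qquad\E[\xi X_T]+\Lambda(X)=0,\quad X\in\X\cap\V.
\end{equation}
Then there is a locally $h_+$-integrable deflator $Z$ such that, for all bounded $f\geq0$,
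\begin{equation}\label{eq:dom}
\E[\xi f]+\Lambda(V^f)\leq\bigl(\E[\xi]+\Lambda(1)\bigr)\E[Z_Tf].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Lemma~\ref{L:Fenchel} with $\kappa=0$ shows that \ref{M.ii} implies \ref{M.iii}, and Lemma~\ref{L:sum} shows that \ref{M.iii} implies \ref{M.iv}. The functions $g$ and $\widetilde g$ in~\ref{M.iv} have the same $\ell$ and $h_+$. Hence Proposition~\ref{P:FOC}\ref{F.1} for $\widetilde g$ shows that \ref{M.iv} implies \ref{M.ii}.

Assume \ref{M.ii}, with deflator $Z$. Let $\tau$ be a stopping time with $c=1+\E[h_+(Z^*_\tau)]<\infty$. Since $h_+\geq\id-\ell(1)$, the stopped process $Z^\tau$ is a martingale. Each $(R^i)^\tau$ is a local martingale under the equivalent measure $\Q$ with density $Z_\tau$. Young's inequality gives
\begin{equation}\label{eq:Young}
\E^\Q[\abs\zeta]\leq c\norm\zeta.
\end{equation}
By Ansel and Stricker~\cite{AS}, a stochastic integral of a local martingale that is bounded below by an integrable random variable is a supermartingale. Hence
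\begin{equation}\label{eq:super}
\E^\Q[X_\tau]\leq0\qquad\text{for all $X\in\X$ with $\rho(X)<\infty$.}
\end{equation}
The processes in~\ref{M.i} are those with $\rho(X)\leq1$, and they satisfy $\E^\Q[\abs{X_\tau}]\leq2c$. As $\P[\tau<T]$ can be made arbitrarily small, \ref{M.i} follows.

Finally, assume \ref{M.i}. By Yan's theorem~\cite{Yan}, if a convex subset of $L^1$ contains zero and is bounded in probability, then $f\mapsto\E[\xi f]$ is bounded above on it for some bounded $\xi>0$. Apply this to $\{X_T:X\in\X\cap\V,\ \rho(X)\leq1\}$. After rescaling $\xi$, we have $\E[\xi X_T]\leq\rho(X)$ on $\X\cap\V$. The Hahn--Banach theorem extends $X\mapsto\E[\xi X_T]$ to a linear functional $-\Lambda\leq\rho$ on $\V$. Then \eqref{eq:pair} holds, and Lemma~\ref{L:HB} yields~\ref{M.ii}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:NUPBR}]
Markov's inequality shows that \ref{N.ii} implies \ref{N.i}. The set $\{1+X:X\in\X,\ X\geq-1\}$ is fork-convex and contains the constant $1$. If its terminal values are bounded in probability, then by~\cite[Lemma~2.2 and Theorem~1.7]{K13} its \'Emery closure contains a strictly positive process whose reciprocal is a supermartingale deflator. Thus \ref{N.i} implies \ref{N.ii}.

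Let $Z$ be a supermartingale deflator. Its multiplicative decomposition~\cite[II.8.21]{JS} can be written as $Z=\Exp(N)/\Exp(\kappa)$, with $N$ a local martingale, $\Delta N>-1$, and $\kappa$ predictable and non-decreasing. For $X\in\X_b$ with $\Delta X>-1$, the process $Z\Exp(X)$ is a strictly positive supermartingale. By~\eqref{eq:Yor}, $X+[X,N]-\kappa$ is a local supermartingale. Moreover, $1+\Delta N$ is locally $h_+$-integrable because $h_+\leq\id$. Lemma~\ref{L:Fenchel} gives \ref{N.iii}. Lemma~\ref{L:sum} leads from \ref{N.iii} to \ref{N.iv}, and Proposition~\ref{P:FOC}\ref{F.2} from \ref{N.iv} to \ref{N.ii}.
\end{proof}

\section{Two applications}\label{S:5}
\subsection{Hedging}
The deflators of Theorem~\ref{T:main} price bounded claims by superhedging with finite portfolios, if one tolerates a shortfall that vanishes in the limit. For continuous assets, a hedging duality in terms of extended stochastic integrals appears in~\cite[Theorem~3.9]{K24}.

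\begin{theorem}\label{T:hedge}
Suppose the assumptions and the equivalent conditions of Theorem~\ref{T:main} hold, and let $f\geq0$ be bounded. Then the supremum of $\E[Z_Tf]$ over all locally $h_+$-integrable deflators $Z$ is the smallest $x\in\R$ such that
\begin{equation}\label{eq:hedge}
\inf_{X\in\X}\rho(x+X-V^f)=0.
\end{equation}
\end{theorem}
Condition~\eqref{eq:hedge} asks that the wealth $x+X$ stay non-negative and finish above $f$, up to an error of arbitrarily small Orlicz norm.
\begin{proof}
Let $Z$, $\tau$, $c$, and $\Q$ be as in the proof of Theorem~\ref{T:main}. If $X\in\X$ and $\rho(x+X-V^f)<\infty$, then \eqref{eq:super} and \eqref{eq:Young} give
\[
x\geq\E^\Q[x+X_\tau]\geq\E[Z_Tf\ind{\tau=T}]-c\rho(x+X-V^f).
\]
Hence \eqref{eq:hedge} implies $x\geq\E[Z_Tf\ind{\tau=T}]$, and then $x\geq\E[Z_Tf]$ along a localizing sequence.

Now suppose \eqref{eq:hedge} fails. Apply the Hahn--Banach theorem to the sublinear functional $V\mapsto\inf_{X\in\X\cap\V}\rho(V+X)$ on $\V$. It gives a linear $\Lambda_1$ that vanishes on $\X\cap\V$ and satisfies $-\Lambda_1\leq\rho$ and $\Lambda_1(V^f-x)>0$. Let $(\xi_0,\Lambda_0)$ satisfy~\eqref{eq:pair}; such a pair was constructed in the proof of Theorem~\ref{T:main}. For small $\varepsilon>0$, the pair $\xi=\varepsilon\xi_0$, $\Lambda=\varepsilon\Lambda_0+(1-\varepsilon)\Lambda_1$ satisfies~\eqref{eq:pair} and
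\[
\E[\xi f]+\Lambda(V^f)>x\bigl(\E[\xi]+\Lambda(1)\bigr).
\]
By~\eqref{eq:dom}, some locally $h_+$-integrable deflator has $\E[Z_Tf]>x$.
\end{proof}

\subsection{Martingale measures}
For continuous assets, a bounded mean--variance tradeoff produces an equivalent local martingale measure. Cumulative local utility does the same with jumps.

\begin{proposition}\label{P:ELMM}
Let $g$ be real-valued and regular, and suppose $R$ has local $g$-moments. If $G^g_T$ is bounded, then the deflator $\Exp(N)$ of Proposition~\ref{P:FOC} is a martingale. In particular, all $R^i$ are local martingales under one equivalent probability measure.
\end{proposition}
\begin{proof}
By~\eqref{eq:w}, $1/w$ is bounded. Since $\phi(\Delta N)\leq(1\vee w^{-2})\phi(W-w)$, \eqref{eq:Nbound} shows that $[N]^c+\sum\phi(\Delta N)$ has a bounded compensator. By L\'epingle and M\'emin~\cite{LM}, the stochastic exponential of a local martingale with this property is a uniformly integrable martingale.
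\end{proof}

\begin{corollary}
Suppose each $R^i$ is locally bounded and each finite subfamily $R^J$ has independent increments relative to the filtration. Then $R$ admits an equivalent local martingale measure if and only if $G^g_T<\infty$ for some real-valued regular $g$.
\end{corollary}
\begin{proof}
The characteristics are deterministic by~\cite[II.4.15]{JS}, hence so is $G^g_T$. Now use Corollary~\ref{C:main} and Proposition~\ref{P:ELMM}.
\end{proof}
In exponential L\'evy models with finitely many assets, NUPBR already suffices for such a measure; see~\cite{K09}. The next example shows that this is no longer so for infinitely many L\'evy processes.

\section{Counterexamples}\label{S:6}
The first example computes $G^g_T$ in closed form. It shows that the conditions of Corollary~\ref{C:main} are strictly stronger than NUPBR, and that no single $g$ can serve all markets.

\begin{example}\label{E:1}
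Let $\Pi^k$, $k\in\N$, be independent Poisson processes with summable rates $p_k>0$, in their natural filtration. Fix summable $q_k>0$ and $\delta\geq0$, and let
\[
R^k_t=\Pi^k_t-q_kt,\quad k\in\N,\qquad R^0_t=\sum_{k\in\N}R^k_t-\delta t.
\]
Asset $k$ insures against the $k$-th event. Asset $0$ insures against all events, at a surcharge $\delta$. All jumps are bounded by one.

Put $\bar p_n=\sum_{k>n}p_k$ and $\bar q_n=\delta+\sum_{k>n}q_k$. Trading in $J=\{0,\dots,n\}$ amounts to trading in the independent processes $R^1,\dots,R^n$ and $R^0-\sum_{1\leq k\leq n}R^k$. Thus each finite submarket has an equivalent martingale measure, and for regular $g$,
\[
\sup_\lambda\gfrak^J(\lambda)=\sum_{k=1}^np_kh(q_k/p_k)+\bar p_nh(\bar q_n/\bar p_n).
\]
If $\delta>0$, the last term tends to $\delta\abs{\xinf}$, because $h(y)/y\to\abs{\xinf}$ as $y\uparrow\infty$. If $\delta=0$, it is at most the tail of the series, by Jensen's inequality. With $0\times\infty=0$, we obtain
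\[
G^g_T=T\Bigl(\sum_{k\in\N}p_kh(q_k/p_k)+\delta\abs{\xinf}\Bigr).
\]

Take first $q_k=p_k$ and $\delta>0$. For the logarithm, $G^g_T=\delta T$, so NUPBR holds. For every real-valued regular $g$, $G^g_T=\infty$, so there is no deflator.

Take next $\delta=0$. Changing the rates from $p_k$ to $q_k$ gives an equivalent martingale measure. Given a real-valued regular $g$, let $q_k=2^{-k}$ and choose $p_k\leq q_k$ so small that $p_kh_+(q_k/p_k)\geq1$. Then condition~\ref{M.iv} of Theorem~\ref{T:main} fails. Hence the function $g$ in Corollary~\ref{C:main} must depend on the market.
\end{example}

The second example shows why $g$ has to be unbounded above, in contrast with the finite-dimensional results of~\cite{CR}.

\begin{example}\label{E:2}
Let $R^k=\Pi+\beta^k$, $k\in\N$, where $\Pi$ is a standard Poisson process and the $\beta^k$ are independent Brownian motions. Each finite submarket has an equivalent martingale measure. If $J$ has $n$ elements, then
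\[
\gfrak^J(\lambda)=g\Bigl(\sum_{k\in J}\lambda_k\Bigr)-\frac{\abs\lambda^2}{2},\qquad\sup_\lambda\gfrak^J(\lambda)=\sup_{s\in\R}\Bigl(g(s)-\frac{s^2}{2n}\Bigr).
\]
Thus $G^g_T=Tg(\infty)$ for every local utility function. For regular $g$, each $G^{g\wedge K}_T=KT$ is finite, yet \eqref{SC} and NUPBR fail.

The function $g=1-\mathrm e^{-\id}$ meets all requirements in~\eqref{H} except that it is bounded above. Its optimal gains with $n$ assets jump by the solution $s_n$ of $s\mathrm e^s=n$. Since $s_n\uparrow\infty$, they do not converge.
\end{example}

Finally, \eqref{RAE} cannot be omitted from Corollary~\ref{C:net}, even for one asset with bounded jumps. This is shown by~\cite[Example~6.3]{CR}.

\appendix
\section{Proof of Lemma~\ref{L:elem}}\label{A:A}
Integrating~\eqref{RAE} gives $x_0>0$, $\gamma_+<1$, and, if $g$ is real-valued, $\gamma_->1$ such that
\begin{equation}\label{eq:pow}
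g(ax)\leq a^{\gamma_+}g(x),\qquad\ell(ax)\geq a^{\gamma_-}\ell(x),\qquad a\geq1,\ x\geq x_0.
\end{equation}

\ref{el.1} By~\eqref{eq:pow}, $h$ is finite. It is convex, with $h(0+)=g(\infty)=\infty$ and $h(1)=0$. We have $h(1+u)=\sup_x(-xu-r(x))$, where $r=\id-g$ is convex and $r(x)\geq x^2/4$ on some interval $[-\delta,\delta]$. Hence $h(1+u)\leq u^2$ for $\abs u\leq\delta/4$. The choice $x=-u$ gives $h(1+u)\geq u^2/2+o(u^2)$. Together with convexity, this yields the last assertion.

\ref{el.2} By~\eqref{eq:pow}, $\ell(ax)\geq a^{\gamma_-}(\ell(x)-\ell(x_0))$ for all $x\geq0$ and $a\geq1$. Therefore
\[
h_+(a^{\gamma_--1}y)=\sup_{x\geq0}\bigl(a^{\gamma_-}xy-\ell(ax)\bigr)\leq a^{\gamma_-}\bigl(h_+(y)+\ell(x_0)\bigr).
\]

\ref{el.3} The ratio $(g(2x/3)-2g(x)/3)/\Phi(x)$ is continuous and, by strict concavity, positive on $\dom g\setminus\{0\}$. It tends to $1/9$ at zero. By~\eqref{eq:pow}, its lower limit is at least $(2/3)^{\gamma_+}-2/3>0$ at $+\infty$, and at least $2/3-(2/3)^{\gamma_-}>0$ at $-\infty$ if $g$ is real-valued. If $\xinf$ is finite and not in $\dom g$, the ratio tends to $2/3$ there. Hence it is bounded below by some $c>0$. Concavity gives $g((x+y)/2)\geq\frac34g(2x/3)+\frac14g(2y)$, and so
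\[
d(x,y)\geq\frac34\Bigl(g(2x/3)-\frac23g(x)\Bigr)-\frac12d(2y,0)\geq\frac{3c}{4}\Phi(x)-\frac12d(2y,0).
\]

\ref{el.4} For $y\geq\xinf/4$, the claim follows from~\ref{el.3}, since $d(2y,0)=g(y)-g(2y)/2$ is bounded by a multiple of $\Phi(y)$ on this range. For $y_0\leq y\leq\xinf/4$, we have
\[
d(x,0)-d(x,y)\leq g\Bigl(\frac x2\Bigr)-g\Bigl(\frac{x+y}{2}\Bigr)\leq\frac{\abs{y_0}}{2}\,g'\Bigl(\frac{\xinf+y_0}{2}\Bigr),
\]
while $\Phi(y)$ is bounded away from zero. Now use $\Phi(x)\leq Cd(x,0)$.\qed

\section{Proof of Lemma~\ref{L:HB}}\label{A:B}
We use the following representation from Dellacherie and Meyer~\cite[Theorem~VII.2]{DM}. It is stated there for left-continuous paths, but it involves no filtration, so time can be reversed. Let $\Lambda$ be a positive linear functional on the bounded measurable c\`adl\`ag processes. Suppose $\Lambda(V^n)\to0$ whenever $V^n\geq0$ decreases and $(V^n)^*_T\to0$ almost surely. Then there are integrable non-decreasing processes $\alpha,\alpha'$, not necessarily adapted, such that
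\begin{equation}\label{eq:DM}
\Lambda(V)=\E\Bigl[\int_{[0,T]}V\,\dd\alpha+\int_{(0,T]}V_-\,\dd\alpha'\Bigr].
\end{equation}
The way we extract a local martingale from $(\alpha,\alpha')$ is related to the factorization of optional measures in~\cite{K10,AFP}.

\emph{Step 1: representation.} By~\eqref{eq:pair}, $\Lambda$ is positive and $\abs{\Lambda(V)}\leq\norm{V^*_T}$. Because $\ell$ is finite, $\norm{\zeta_n}\to0$ whenever $\zeta_n\downarrow0$ and $\E[\ell(a\zeta_1)]<\infty$ for all $a$. Hence \eqref{eq:DM} holds for bounded $V$. For bounded $\zeta\geq0$, viewed as a constant path,
\[
\E[\zeta(\alpha_T+\alpha'_T)]\leq\norm\zeta\leq1+\E[\ell(\zeta)].
\]
Maximizing over $\zeta$ gives $\E[h_+(\alpha_T+\alpha'_T)]\leq1$. Truncation and Young's inequality now extend \eqref{eq:DM} to all $V\in\V$, with absolutely integrable terms.

\emph{Step 2: the candidate.} Let $A$ be the dual optional projection of $\alpha$, and $A'$ the dual predictable projection of $\alpha'$. For adapted $V$, they may replace $\alpha$ and $\alpha'$ in~\eqref{eq:DM}. Let $\underline M$, $M$, and $\overline M$ be the martingales with terminal values $\xi$, $\xi+A_T+A'_T$, and $\xi+\alpha_T+\alpha'_T$, respectively. Define the predictable process $\Theta=M_--A_--A'$. For each stopping time $\sigma>0$,
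\[
\Theta_\sigma+\Delta M_\sigma=\E\bigl[\xi+(\alpha_T-\alpha_{\sigma-})+(\alpha'_T-\alpha'_\sigma)\,\big|\,\F_\sigma\bigr].
\]
Hence $0<\underline M\leq\Theta+\Delta M\leq\overline M$. Taking predictable projections gives $\Theta\geq\underline M_-$, so $1/\Theta$ is locally bounded. The local martingale $N=\Theta^{-1}\sint M$ satisfies $0<1+\Delta N\leq\overline M/\Theta$. By Step~1, Lemma~\ref{L:elem}\ref{el.2}, and Jensen's inequality, $h_+(\overline M_\sigma)$ is integrable for every stopping time $\sigma$. Stopping at first passage times shows that $\overline M$ is locally $h_+$-integrable. Therefore, so is $Z=\Exp(N)$.

\emph{Step 3: $Z$ is a deflator.} Fix $i\in I$ and $\varepsilon>0$. For $n\in\N$, choose a stopping time $\tau_n$ such that $\P[\tau_n<T]\leq\varepsilon2^{-n}$ and $\ell(n(R^i)^*_{\tau_n})$ is integrable. With $\tau=\inf_n\tau_n$, we have $\P[\tau<T]\leq\varepsilon$ and $X=(R^i)^\tau\in\X\cap\V$. Put $S=M-A-A'$ and
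\[
U=XS+\int_0^\cdot X\,\dd A+\int_0^\cdot X_-\,\dd A'.
\]
Applying \eqref{eq:pair} and \eqref{eq:DM} to $X^\sigma$ shows that $U_\sigma$ is integrable with mean zero for every stopping time $\sigma$. Hence $U$ is a martingale. Integration by parts~\cite[I.4.49]{JS} gives
\[
U=X_-\sint M+\Theta\sint X+[X,M]=X_-\sint M+\Theta\sint(X+[X,N]).
\]
Thus $X+[X,N]$ is a local martingale. As $\varepsilon$ was arbitrary, so is $R^i+[R^i,N]$.

\emph{Step 4: proof of~\eqref{eq:dom}.} Since $\Theta=S_--\Delta A'$ and $\Delta A'\sint N=[A',N]$, we have
\[
S=S_0+S_-\sint N-H,\qquad\text{where}\quad H=A-A_0+\int_0^\cdot(1+\Delta N)\,\dd A'
\]
is non-decreasing. The unique solution of this linear equation is $S=Z(S_0-\int_0^\cdot Z^{-1}\dd H)$. As $S_T=\xi$, $S_0\leq M_0$, and $\Delta H_T\geq\Delta A_T$, it follows that $\xi+\Delta A_T\leq M_0Z_T$. Finally, $M_0=\E[\xi]+\Lambda(1)$ and $\Lambda(V^f)=\E[f\Delta A_T]$, which gives~\eqref{eq:dom}.\qed

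\end{document}
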